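\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Optimal single-phase and multi-phase multi-cut methods\\
for stochastic convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic approximation methods whose models are maxima of averaged stochastic linearizations. Liang, Monteiro and Zhang bounded the expected error of their max-one-cut method after $I$ iterations by ${\cal O}((MD+\sigma_*\sqrt{|B|-1})\sqrt{\log I/I})$. Here $M^2$ bounds the second moment of the subgradients, $D$ bounds the initial distance to a solution, $|B|$ is the number of cuts, and $\sigma_*^2$ is the variance of the sampled objective at that solution. We show that, with different averaging weights and stepsize, the same method has error at most $8MD/\sqrt I$, which is optimal up to a constant. We then allow any number of cuts, added at any iteration, provided that their weights have bounded variation. For these models, a resampling step gives the optimal rate ${\cal O}(MD/\sqrt{LI})$ for every number $L$ of phases and every phase length $I$, which answers a question of the same authors. Finally, we prove that their weights cannot avoid the logarithm and that their multi-phase method can fail to converge as $L\to\infty$.

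\medskip
\noindent{\bf Keywords.} stochastic approximation, multi-cut model, proximal bundle method, maximal inequality, optimal convergence rate.

\medskip
\noindent{\bf AMS subject classifications.} 65K05, 68Q25, 90C15, 90C25, 90C60.
\end{abstract}

\section{Introduction}

The subject of this paper is the stochastic convex composite optimization (SCCO) problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},\qquad f(x)=\E[F(x,\xi)].
\end{equation}
The functions $h$ and $F(\cdot,\xi)$ are convex. An oracle returns $F(x,\xi)$ and a subgradient $s(x,\xi)$ whose second moment is at most $M^2$. Two-stage stochastic programs are the standard example. Our aim is to obtain multi-cut stochastic approximation (SA) methods for \eqref{eq:prob} whose rates are optimal up to absolute constants.

Starting from a point $z_0$, the methods of interest compute
\begin{equation}\label{eq:sub}
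z_j=\argmin_{u\in\R^n}\Big\{\Gamma_j(u)+\frac1{2\lam}\|u-z_0\|^2\Big\},\qquad j=1,\ldots,I.
\end{equation}
The model $\Gamma_j$ is assembled from the linearizations
\begin{equation}\label{eq:ell}
\ell_i(u):=F(z_{i-1},\xi_i)+\inner{s_i}{u-z_{i-1}}+h(u),\qquad s_i:=s(z_{i-1},\xi_i),\qquad i\le j,
\end{equation}
where $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$. A \emph{one-cut} model is a convex combination of linearizations, and a \emph{multi-cut} model is a pointwise maximum of one-cut models. A maximum favors the pieces with positive noise, so a multi-cut model may exceed $\phi$ in expectation.

Liang, Monteiro and Zhang \cite{LMZ} showed that this bias can be controlled. Their method S-Max1C starts a new one-cut model at each iteration in a set $B$ with $\{1\}\subseteq B\subseteq\{1,\ldots,\lfloor I/2\rfloor\}$. Let $x_*$ be the solution closest to $z_0$, let $D\ge\|z_0-x_*\|$, and let $\sigma_*^2$ be the variance of $F(x_*,\xi)$. Their main result \cite[Theorem 3.1]{LMZ} states that the averaged iterate $z_I^a$ satisfies
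\begin{equation}\label{eq:old}
\E[\phi(z_I^a)]-\phi_*\le 2\sqrt{\frac{\log(I+1)}{I+1}}\Big[\sqrt{22}\,MD+2\sigma_*\sqrt{|B|-1}\Big].
\end{equation}
For their method M-Max1C, which runs $L$ warm-started phases, the first term in the brackets is divided by $\sqrt L$ and the second is unchanged \cite[Theorem 4.2]{LMZ}. They ask in \cite[Section 7]{LMZ} for a multi-phase multi-cut method with rate ${\cal O}(1/\sqrt{LI})$.

{\bf Literature Review.}
No method that uses $N$ samples has worst-case error of smaller order than $MD/\sqrt N$ \cite{NY}. One-cut methods such as robust SA \cite{NJLS} and dual averaging \cite{Nes,Xiao} attain this order, and a multi-phase one-cut bundle method is analyzed in \cite{LGM}. Stochastic decomposition \cite{HS} and model-based methods \cite{AD,DD} allow several cuts, but keep the model below $\phi$ in expectation. For maxima of one-cut models built from different samples, the bounds of \cite{LMZ} are the best that we know of.

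Several of our tools are standard. We use linearly increasing weights as in \cite{LSB}, cut aggregation as in \cite{Kiw}, common random numbers, and Doob's inequality \cite{Doob}. The recursion for the optimal values of \eqref{eq:sub} is adapted from \cite{LGM,LMZ}. Evaluating a data-dependent choice on fresh samples is a familiar way to remove selection bias \cite{MMW,vH}, and moving a prox center along an approximate subgradient is the idea of the hybrid proximal extragradient method \cite{SS}. A different way to debias a stochastic prox step, based on multilevel Monte Carlo, is given in \cite{ACJJS}.

{\bf Contributions.}
None of our upper bounds assumes that $\sigma_*$ is finite.

First, we remove the logarithm and the whole second term from \eqref{eq:old}. After a change of averaging weights and stepsize, S-Max1C satisfies
\[
\E[\phi(z_I^a)]-\phi_*\le \frac{8MD}{\sqrt I}
\]
for every $B$ as above (Theorem~\ref{thm:max1c}). The number of oracle calls and the storage are unchanged.

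Second, we introduce a framework in which any number of one-cut models may be added at any iteration, including the last, and may be selected after seeing the samples. Their weights must have variation at most a parameter $\omega$. Combined with a resampling step, the framework has error at most
\[
\frac{(8M+33\,\omega\tau)D}{\sqrt{LI}}\qquad\text{for all }L,I\ge1,
\]
where $\tau\le M$ bounds the standard deviation of the subgradients (Theorem~\ref{thm:multi}). Taking $\omega$ constant answers the question of \cite{LMZ}.

Third, we prove three lower bounds. With the weights of \cite{LMZ}, the logarithm in \eqref{eq:old} is unavoidable. If $|B|\ge2$ and $I$ is fixed, M-Max1C need not converge as $L\to\infty$. In a single phase, the linear dependence of our bound on $\omega\tau$ is sharp.

{\bf Organization of the paper.}
Subsection~\ref{sub:not} fixes the notation. Section~\ref{sec:frame} states the assumptions, introduces the framework, and gives its single-phase rate. Section~\ref{sec:max1c} improves \eqref{eq:old} for S-Max1C. Section~\ref{sec:multi} treats the multi-phase method. Section~\ref{sec:proof} supplies a proof postponed from Section~\ref{sec:frame}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} some open questions. Two auxiliary lemmas are proved in Appendix~\ref{app}.

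\subsection{Basic definitions and notation}\label{sub:not}

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_j$ for the unit simplex in $\R^j$, and $e_i$ for its vertices. Given a prox center $z_0$ and a stepsize $\lam>0$, we set $\psi^\lam:=\psi+\|\cdot-z_0\|^2/(2\lam)$. If $\psi$ is proper, closed and convex and $z$ minimizes $\psi^\lam$, then
\begin{equation}\label{eq:sc}
\psi^\lam(u)\ge\psi^\lam(z)+\frac1{2\lam}\|u-z\|^2\qquad\forall u\in\R^n.
\end{equation}
We also use the prox mapping and its nonexpansiveness:
\begin{equation}\label{eq:P}
P(x,g):=\argmin_u\Big\{\inner gu+h(u)+\frac{\|u-x\|^2}{2\lam}\Big\},\qquad
\|P(x,g)-P(x,g')\|\le\lam\|g-g'\|.
\end{equation}

\section{A Bounded-Variation Cutting Plane Framework}\label{sec:frame}

This section has three parts: the assumptions, the ideas behind our results, and the bounded-variation cutting plane (BV-CP) framework.

\subsection{Assumptions on the SCCO problem}

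We work under the conditions of \cite[Subsection 2.1]{LMZ}:
\begin{itemize}
\item[(A1)] $f$ and $h$ are proper, closed and convex, and $\dom h\subseteq\dom f$;
\item[(A2)] for almost every $\xi$, the function $F(\cdot,\xi):\dom h\to\R$ is convex and $s(x,\xi)\in\partial F(x,\xi)$ for all $x\in\dom h$; moreover, $f=\E[F(\cdot,\xi)]$ on $\dom h$;
\item[(A3)] there is $M>0$ such that $\E\|s(x,\xi)\|^2\le M^2$ for all $x\in\dom h$;
\item[(A4)] problem \eqref{eq:prob} has an optimal solution.
\end{itemize}
All oracles and selection rules are taken to be measurable. We let $x_*$ be the solution closest to the initial point, $d_0$ its distance from that point, and $D>0$ an upper bound on $d_0$.

Put $f'(x):=\E[s(x,\xi)]$ and fix $\tau\in[0,M]$ such that
\begin{equation}\label{eq:tau}
\E\|s(x,\xi)-f'(x)\|^2\le\tau^2\qquad\forall x\in\dom h.
\end{equation}
This is no further assumption, since $\tau=M$ is always valid. By (A2) and (A3),
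\begin{equation}\label{eq:lip}
f(u)\ge f(x)+\inner{f'(x)}{u-x},\qquad |f(u)-f(x)|\le M\|u-x\|\qquad\forall u,x\in\dom h.
\end{equation}
We write $G_j:=\|s_j\|+M$, so that $\E[G_j^2]\le4M^2$, and we let ${\cal F}_j$ be the $\sigma$-field generated by $\xi_1,\ldots,\xi_j$.

In every method below, $z_j$ is ${\cal F}_j$-measurable and equals $P(z_0,g)$ for some $g\in\conv\{s_1,\ldots,s_j\}$. Hence $z_j$ is square integrable by \eqref{eq:P}. Also, $h(z_j)$ is integrable, because $h$ has an affine minorant and $h(z_j)\le h(z_0)+\|g\|\,\|z_j-z_0\|$.

\subsection{Motivation for this work}\label{sub:motiv}

The analysis of \cite{LMZ} rests on a bound for $\E[\Gamma_I(x_*)]-\phi_*$. We depart from it in three ways.

First, adding a constant to $\Gamma_j$ does not change $z_j$. In Section~\ref{sec:max1c} we therefore track $\Gamma_j^\lam(x_*)-\min\Gamma_j^\lam$. For a maximum of two functions, this difference is at most the larger of the two individual differences, whatever the intercepts are. This removes $\sigma_*$.

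Second, we do not bound the noise of each piece separately. Summation by parts expresses the noise of all pieces through one martingale, so the number of pieces plays no role. This also lets us use pieces that differ substantially. By comparison, S-Max1C in \cite{LMZ} discounts old cuts by the factor
\begin{equation}\label{eq:beta}
\beta=\frac{1-t}{1+t},\qquad t:=\frac{\log(I+1)}{I+1}\le\frac1e,\qquad\text{so that}\quad
\beta^{I/2}\le e^{-It}=\frac{e^t}{I+1}\le\frac3{2(I+1)}.
\end{equation}
Its final pieces have the same weights on the second half of the linearizations. Their weight vectors are therefore within $\ell_1$-distance $3/(I+1)$ of each other.

Third, a warm start repeats the bias of the model in every phase. We use the model to decide which points to combine and with what weights, and we then move the prox center using new samples at those points. As a result, the noise of the model matters only near the current center.

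\subsection{BV-CP framework}

The framework uses centered linearizations and their convex combinations,
\[
\hat\ell_i:=\ell_i-F(z_0,\xi_i),\qquad C_w:=\sum_{i=1}^jw_i\hat\ell_i\quad(w\in\Delta_j).
\]
Centering costs one more function value per sample. Let $T_j:=j(j+1)/2$. We define the \emph{variation} of $w\in\Delta_j$ by
\begin{equation}\label{eq:V}
V(w):=1+\sum_{i=1}^j|\rho_{i+1}-\rho_i|,\qquad\text{where }\ \rho_i:=\frac{T_jw_i}{i}\ \ (i\le j),\quad\rho_{j+1}:=1.
\end{equation}
The function $V$ is convex, and it equals $1$ at the linear weights $w_i=i/T_j$. For $w\in\Delta_{j-1}$ put
\[
w^+:=\Big(\frac{j-1}{j+1}\,w,\ \frac2{j+1}\Big)\in\Delta_j .
\]
Passing from $w$ to $w^+$ leaves $\rho_1,\ldots,\rho_j$ unchanged. Hence $V(w^+)=V(w)$.

\begin{algorithm}[H]
\caption{BV-CP framework}
\begin{algorithmic}
\STATE {\bf Input:} $\lam>0$, an integer $I\ge1$, $\omega\ge1$, and $z_0\in\dom h$.
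\STATE {\bf 0.} Set $j=1$.
\STATE {\bf 1.} Draw $\xi_j$ and form $\hat\ell_j$.
\STATE {\bf 2.} Using only $\xi_1,\ldots,\xi_j$, choose a nonempty compact set $W_j\subseteq\{w\in\Delta_j:V(w)\le\omega\}$ such that $(w^{j-1})^+\in\conv W_j$ if $j\ge2$. Set $\Gamma_j=\max_{w\in W_j}C_w$.
\STATE {\bf 3.} Compute $z_j$ by \eqref{eq:sub}, together with $w^j\in\conv W_j$ such that
\begin{equation}\label{eq:agg}
z_j=\argmin_u C_{w^j}^\lam(u),\qquad C_{w^j}(z_j)=\Gamma_j(z_j).
\end{equation}
\STATE {\bf 4.} If $j<I$, increase $j$ by one and return to step 1.
\STATE {\bf Output:} $z_I^a=\sum_{j=1}^I j z_j/T_I$, the vector $w^I$, and the points $z_0,\ldots,z_{I-1}$.
\end{algorithmic}
\end{algorithm}

The vector $w^j$ describes the usual aggregate cut. It exists by the optimality condition of \eqref{eq:sub}, and $V(w^j)\le\omega$ by convexity. Here are two instances of step 2, both starting from $W_1=\Delta_1$.

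\begin{itemize}
\item[(E1)] The {\bf window} scheme adds a new cut at every iteration $j\ge2$. It sets $W_j=\{w^+:w\in W_{j-1}\}\cup\{\tilde w^j\}$, where $\tilde w^j_i=i/(T_j-T_{\lfloor j/2\rfloor})$ for $i>j/2$ and $\tilde w^j_i=0$ otherwise. Equivalently,
\[
\Gamma_j=\max\Big\{\frac{j-1}{j+1}\Gamma_{j-1}+\frac2{j+1}\hat\ell_j,\ C_{\tilde w^j}\Big\}.
\]
For $j\ge2$ we have $1/6\le T_{\lfloor j/2\rfloor}/T_j\le1/3$. Thus $V(\tilde w^j)=2T_j/(T_j-T_{\lfloor j/2\rfloor})\le3$, and one can take $\omega=3$. The set $W_I$ contains both $\tilde w^I$ and the linear weights, and these are at $\ell_1$-distance at least $1/3$.

\item[(E2)] The {\bf maximal} scheme sets $W_j=\{w\in\Delta_j:V(w)\le\omega\}$. Since
\begin{equation}\label{eq:Ve}
V(e_i)\le2+2T_j/i\qquad\text{for } e_i\in\Delta_j,
\end{equation}
it gives the full cutting-plane model $\max_{i\le j}\hat\ell_i$ when $\omega\ge I^2+I+2$.
\end{itemize}
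Step 2 also allows cuts to be deleted. For example, $W_j=\{(w^{j-1})^+,\tilde w^j\}$ is admissible with $\omega=3$.

The analysis uses the quantities
\begin{equation}\label{eq:R}
m_j:=\Gamma_j^\lam(z_j)=\min_uC_{w^j}^\lam(u),\qquad
R:=\Big(\sum_{j=1}^I\frac j{T_I}\E\|z_j-z_0\|^2\Big)^{1/2},\qquad
\nu:=\frac{4\omega\tau}{\sqrt{3I}}.
\end{equation}
The following estimate is proved in Section~\ref{sec:proof}.

\begin{proposition}\label{prop:basic}
Every instance of BV-CP satisfies
\begin{equation}\label{eq:basic}
\E[\phi(z_I^a)]-f(z_0)+\frac{R^2}{4\lam}\le\E[m_I]+\frac{12\lam M^2}I.
\end{equation}
\end{proposition}

Together with the maximal inequality in the appendix, it gives the single-phase rate.

\begin{theorem}\label{thm:single}
Every instance of BV-CP with $\lam=D\sqrt I/(5M)$ satisfies
\[
\E[\phi(z_I^a)]-\phi_*\le\Big(5M+\frac73\,\omega\tau\Big)\frac D{\sqrt I}.
\]
In particular, the window scheme has error at most $12MD/\sqrt I$.
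\end{theorem}

\begin{proof}
Let $X_i:=F(x_*,\xi_i)-F(z_0,\xi_i)-f(x_*)+f(z_0)$. These variables are independent and centered, and $\E[X_i^2]\le\tau^2d_0^2$ by Lemma~\ref{lem:incr}. Convexity of $F(\cdot,\xi_i)$ gives $\hat\ell_i(x_*)\le\phi_*-f(z_0)+X_i$. By Lemma~\ref{lem:doob},
\[
\E[m_I]\le\E[C_{w^I}^\lam(x_*)]\le\phi_*-f(z_0)+\frac{d_0^2}{2\lam}+\nu d_0.
\]
Hence \eqref{eq:basic} bounds the error by $D^2/(2\lam)+12\lam M^2/I+\nu D$. The result follows from $5/2+12/5\le5$ and $4/\sqrt3\le7/3$.
\end{proof}

\section{The Max-one-cut Method with Optimal Rate}\label{sec:max1c}

This section returns to S-Max1C, which uses the uncentered linearizations \eqref{eq:ell} and one oracle call per iteration. We state it with general weights $0=A_0<A_1<\cdots<A_I$ and write $a_j:=A_j-A_{j-1}$.

\begin{algorithm}[H]
\caption{S-Max1C of \cite{LMZ} with general weights}\label{alg:max1c}
\begin{algorithmic}
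\STATE {\bf Input:} $\lam>0$, $I\ge2$, weights $A_1,\ldots,A_I$, a set $\{1\}\subseteq B\subseteq\{1,\ldots,\lfloor I/2\rfloor\}$, and $z_0\in\dom h$.
\STATE {\bf 0.} Set $j=1$.
\STATE {\bf 1.} Draw $\xi_j$ and form $\ell_j$.
\STATE {\bf 2.} If $j=1$, set $\Gamma_1=\ell_1$. Otherwise set
\[
\tilde\Gamma_j=\frac{A_{j-1}\Gamma_{j-1}+a_j\ell_j}{A_j},\qquad
\Gamma_j=\begin{cases}\max\{\tilde\Gamma_j,\ell_j\}&\text{if }j\in B,\\ \tilde\Gamma_j&\text{if }j\notin B.\end{cases}
\]
\STATE {\bf 3.} Compute $z_j$ by \eqref{eq:sub}.
\STATE {\bf 4.} If $j<I$, increase $j$ by one and return to step 1.
\STATE {\bf Output:} $z_I^a=\sum_{j=1}^Ia_jz_j/A_I$.
\end{algorithmic}
\end{algorithm}

The method of \cite{LMZ} is the case $A_j=\beta^{-j}$ for $j\ge1$ and $\lam=D/(2M\sqrt{22t})$, with $\beta$ and $t$ as in \eqref{eq:beta}. Our improvement of \eqref{eq:old} is the following.

\begin{theorem}\label{thm:max1c}
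Let $p=\lfloor I/2\rfloor$ and $J=I-p$, and choose
\[
A_j=\frac jp\quad(1\le j\le p),\qquad A_{p+k}=\frac{(k+1)(k+2)}2\quad(1\le k\le J),\qquad
\lam=\frac DM\sqrt{\frac{J+4}{32}}.
\]
Then, for every admissible set $B$, Algorithm~\ref{alg:max1c} satisfies
\begin{equation}\label{eq:new}
\E[\phi(z_I^a)]-\phi_*\le\frac{8MD}{\sqrt I}.
\end{equation}
\end{theorem}

Two comments are in order. First, $8(I+1)<11I\log(I+1)$ for all $I\ge2$, so \eqref{eq:new} is always smaller than the first term of \eqref{eq:old} alone. Second, as in \cite{LMZ}, the first half of the run receives little weight, and the final pieces are close to each other. Theorem~\ref{thm:single} covers models that do not have this feature.

We derive Theorem~\ref{thm:max1c} from a bound that holds for all weights and stepsizes.

\begin{proposition}\label{prop:weights}
Define
\[
S:=\frac1{A_I}\sum_{j=2}^I\frac{a_j^2}{A_{j-1}},\qquad\theta:=\frac1{A_I}\sum_{k\in B}A_k.
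\]
Then Algorithm~\ref{alg:max1c} satisfies
\begin{equation}\label{eq:weights}
\E[\phi(z_I^a)]-\phi_*\le\frac{(1+2\theta)d_0^2}{2\lam}+2\lam M^2(S+2\theta).
\end{equation}
\end{proposition}

\begin{proof}
Put $\psi:=\phi-\phi_*\ge0$ and $H_j:=A_j[\Gamma_j^\lam(x_*)-\Gamma_j^\lam(z_j)]\ge0$. For $u\in\dom h$, both $h$ and the sampled function value cancel in the identity
\begin{equation}\label{eq:cancel}
\ell_j(x_*)-\ell_j(u)+\psi(u)=\inner{s_j}{x_*-u}+f(u)-f(x_*).
\end{equation}
We estimate its right-hand side in two ways, one for each function in the maximum of step 2.

\emph{The function $\ell_j$.} By \eqref{eq:lip}, the right-hand side of \eqref{eq:cancel} is at most $G_j(d_0+\|u-z_0\|)$. Since $a_j\le A_j$ and $\psi\ge0$,
\begin{align}
A_j[\ell_j^\lam(x_*)-\ell_j^\lam(u)]+a_j\psi(u)
&\le A_j\Big[G_jd_0+G_j\|u-z_0\|+\frac{d_0^2-\|u-z_0\|^2}{2\lam}\Big]\nonumber\\
&\le A_j\Big[\frac{d_0^2}\lam+\lam G_j^2\Big]=:q_j.\label{eq:q}
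\end{align}

\emph{The function $\tilde\Gamma_j$, for $j\ge2$.} Let $\eta_j:=\inner{s_j-f'(z_{j-1})}{x_*-z_{j-1}}$, which has mean zero. Inserting $z_{j-1}$ and using both parts of \eqref{eq:lip}, we see that the right-hand side of \eqref{eq:cancel} is at most $\eta_j+G_j\|u-z_{j-1}\|$. We apply \eqref{eq:sc} to $\Gamma_{j-1}$ and obtain
\begin{align}
A_j[\tilde\Gamma_j^\lam(x_*)-\tilde\Gamma_j^\lam(u)]+a_j\psi(u)
&\le H_{j-1}-\frac{A_{j-1}}{2\lam}\|u-z_{j-1}\|^2+a_j\Big[\eta_j+G_j\|u-z_{j-1}\|+\frac{d_0^2}{2\lam}\Big]\nonumber\\
&\le H_{j-1}+r_j,\label{eq:r}
\end{align}
where
\[
r_j:=a_j\eta_j+\frac{a_jd_0^2}{2\lam}+\frac{\lam a_j^2G_j^2}{2A_{j-1}}.
\]
Taking for $u$ the minimizer of $\tilde\Gamma_j^\lam$ shows that $H_{j-1}+r_j\ge0$.

\emph{The maximum.} Let $j\in B\setminus\{1\}$. At $x_*$, the model $\Gamma_j$ coincides with one of $\tilde\Gamma_j$ and $\ell_j$. At $z_j$, it is at least as large as both. Hence \eqref{eq:q} and \eqref{eq:r} with $u=z_j$ give
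\[
H_j+a_j\psi(z_j)\le\max\{H_{j-1}+r_j,\ q_j\}\le H_{j-1}+r_j+q_j,
\]
where the last step uses that both entries are nonnegative. For $j\notin B$, inequality \eqref{eq:r} gives the same bound without $q_j$. For $j=1$, inequality \eqref{eq:q} gives $H_1+a_1\psi(z_1)\le q_1$. Summing and dropping $H_I\ge0$, we find
\[
\sum_{j=1}^Ia_j\psi(z_j)\le\sum_{j=2}^Ir_j+\sum_{k\in B}q_k.
\]
Now divide by $A_I$ and take expectations. Convexity of $\psi$ and $\E[G_j^2]\le4M^2$ yield \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max1c}]
We have $A_I=(J+1)(J+2)/2$ and $\sum_{k\le p}A_k=(p+1)/2\le(J+1)/2$. Therefore $\theta\le1/(J+2)$. Since $a_{p+k}=k+1$ and $\sum_{k=1}^J1/k\le(J+1)/2$,
\[
\sum_{j=2}^I\frac{a_j^2}{A_{j-1}}=\sum_{j=2}^p\frac1{p(j-1)}+2\sum_{k=1}^J\Big(1+\frac1k\Big)\le3J+2,
\]
and so $S\le6/(J+2)$. By \eqref{eq:weights}, the error is at most
\[
\frac1{J+2}\Big[\frac{(J+4)D^2}{2\lam}+16\lam M^2\Big]=\frac{MD\sqrt{32(J+4)}}{J+2}\le MD\sqrt{\frac{32}J}\le\frac{8MD}{\sqrt I},
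\]
where we used $J(J+4)\le(J+2)^2$ and $J\ge I/2$.
\end{proof}

Proposition~\ref{prop:weights} also improves \eqref{eq:old} for the unmodified method of \cite{LMZ}. Its weights satisfy $S\le(1-\beta)/\beta\le4t$ and, by \eqref{eq:beta}, $\theta\le3|B|/(2(I+1))$. In the regime $|B|={\cal O}(\log I)$ recommended there, \eqref{eq:weights} therefore gives the error ${\cal O}(MD\sqrt{\log I/I})$, even if $\sigma_*=\infty$. Proposition~\ref{prop:log} shows that this order is exact.

\section{The Multi-phase Method with Resampling}\label{sec:multi}

This section builds a multi-phase method, called R-BV-CP, from calls to BV-CP. After each call, the slope of the aggregate cut is estimated again on new samples, and this estimate moves the prox center.

\begin{algorithm}[H]
\caption{R-BV-CP method}
\begin{algorithmic}
\STATE {\bf Input:} $\lam>0$, integers $I,L\ge1$, $\omega\ge1$, and $x_0\in\dom h$.
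\STATE {\bf 0.} Set $l=1$.
\STATE {\bf 1.} Run an instance of BV-CP with input $(\lam,I,\omega,x_{l-1})$ on new samples. Denote its output by $y_l$, $w$, and $z_0,\ldots,z_{I-1}$.
\STATE {\bf 2.} For each $i$ with $w_i>0$, let $\hat s_i$ be the mean of $s(z_{i-1},\cdot)$ over $\lceil Iw_i\rceil$ new independent samples. Set
\[
\hat g=\sum_{i:\,w_i>0}w_i\hat s_i,\qquad x_l=P(x_{l-1},\hat g).
\]
\STATE {\bf 3.} If $l<L$, increase $l$ by one and return to step 1.
\STATE {\bf Output:} $y_L^a=\frac1L\sum_{l=1}^Ly_l$.
\end{algorithmic}
\end{algorithm}

Step 2 draws fewer than $2I$ samples, so a phase uses at most $3I$ samples and $4I$ oracle calls. The iterates of the current phase are stored, but no sample is. If $\tau=0$, then $x_l=z_I$, and the method is a deterministic proximal bundle method with cycles of length $I$.

We first study one phase with a deterministic center $z_0$, and we write $w=w^I$. The noise-free counterparts of $\hat\ell_i$ and $C_w$ are
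\[
\bar\ell_i(u):=f(z_{i-1})-f(z_0)+\inner{f'(z_{i-1})}{u-z_{i-1}}+h(u),\qquad\bar C_w:=\sum_{i=1}^Iw_i\bar\ell_i.
\]
Although $w$ depends on the samples, \eqref{eq:lip} shows that
\begin{equation}\label{eq:valid}
\bar C_w(u)\le\phi(u)-f(z_0)\qquad\forall u\in\dom h.
\end{equation}
The next lemma bounds the noise of the aggregate cut by distances to the prox center.

\begin{lemma}\label{lem:noise}
Let $U$ be a square integrable random point in $\dom h$, which may depend on the samples in any way. Then, with $R$ and $\nu$ as in \eqref{eq:R},
\[
\E[C_w(U)-\bar C_w(U)]\le\nu\Big(3R+\sqrt{\E\|U-z_0\|^2}\Big).
\]
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:eps}
\epsilon_i:=F(z_{i-1},\xi_i)-F(z_0,\xi_i)-f(z_{i-1})+f(z_0),
\end{equation}
and let $\delta_i:=s_i-f'(z_{i-1})$ and $\zeta_i:=\epsilon_i-\inner{\delta_i}{z_{i-1}-z_0}$. All three sequences are martingale differences with respect to $({\cal F}_i)$, and
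\begin{equation}\label{eq:dec}
C_w(U)-\bar C_w(U)=\sum_{i=1}^Iw_i\zeta_i+\Big\langle\sum_{i=1}^Iw_i\delta_i,\ U-z_0\Big\rangle.
\end{equation}
By \eqref{eq:tau} and Lemma~\ref{lem:doob}, we have $\E\|\sum_iw_i\delta_i\|^2\le\nu^2$.

Next, $\zeta_1=0$, and Lemma~\ref{lem:incr} and \eqref{eq:tau}, applied conditionally on ${\cal F}_{i-1}$, give $\E[\zeta_i^2]\le4\tau^2\E\|z_{i-1}-z_0\|^2$. For $2\le i\le I$,
\[
\frac{i^2}{(i-1)T_I}\le\frac{I^2}{(I-1)T_I}=\frac{2I}{I^2-1}\le\frac8{3I}.
\]
Lemma~\ref{lem:doob} thus yields
\[
\E\Big(\sum_{i=1}^Iw_i\zeta_i\Big)^2\le16\omega^2\tau^2\cdot\frac8{3I}\sum_{i=2}^I\frac{i-1}{T_I}\E\|z_{i-1}-z_0\|^2\le8\nu^2R^2.
\]
The claim follows by applying the Cauchy--Schwarz inequality to both terms of \eqref{eq:dec}.
\end{proof}

We can now show that one phase acts as an inexact proximal point step whose error is proportional to $\lam/I$.

\begin{proposition}\label{prop:phase}
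Let $K:=8M+33\,\omega\tau$. Suppose that steps 1 and 2 of R-BV-CP, started from a deterministic center $z_0\in\dom h$, produce the average $y$ and the new center $x^+$. Then, for every $u\in\dom h$,
\begin{equation}\label{eq:phase}
\E[\phi(y)]-\phi(u)+\frac{\E\|x^+-u\|^2}{2\lam}\le\frac{\|z_0-u\|^2}{2\lam}+\frac{\lam K^2}{2I}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar g:=\sum_iw_if'(z_{i-1})$ and $\chi:=\hat g-\bar g$. Since the samples of step 2 are new,
\[
\E[\chi\mid{\cal F}_I]=0,\qquad
\E[\|\chi\|^2\mid{\cal F}_I]\le\sum_{i:\,w_i>0}\frac{w_i^2\tau^2}{\lceil Iw_i\rceil}\le\frac{\tau^2}I.
\]
The point $\bar x:=P(z_0,\bar g)$ is ${\cal F}_I$-measurable and bounded, and $\|x^+-\bar x\|\le\lam\|\chi\|$ by \eqref{eq:P}. Hence $Q:=(\E\|x^+-z_0\|^2)^{1/2}$ is finite, and
\begin{equation}\label{eq:chi}
\E\inner\chi{u-x^+}=\E\inner\chi{\bar x-x^+}\le\frac{\lam\tau^2}I\le\frac{\lam M^2}I.
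\end{equation}
The point $x^+$ minimizes $\bar C_w^\lam+\inner\chi\cdot$. By \eqref{eq:sc} and \eqref{eq:valid},
\begin{equation}\label{eq:three}
\bar C_w^\lam(x^+)+\frac{\|x^+-u\|^2}{2\lam}\le\phi(u)-f(z_0)+\frac{\|u-z_0\|^2}{2\lam}+\inner\chi{u-x^+}.
\end{equation}
On the other hand, $m_I\le C_w^\lam(x^+)$. Lemma~\ref{lem:noise} with $U=x^+$ therefore gives
\[
\E[m_I]\le\E[\bar C_w^\lam(x^+)]+\nu(3R+Q).
\]
We combine this inequality with \eqref{eq:basic}, \eqref{eq:chi} and \eqref{eq:three}. For every deterministic $u\in\dom h$, we get
\begin{equation}\label{eq:key}
\E[\phi(y)]-\phi(u)+\frac{R^2}{4\lam}+\frac{\E\|x^+-u\|^2}{2\lam}\le\frac{\|u-z_0\|^2}{2\lam}+\varepsilon,
\qquad\varepsilon:=\frac{13\lam M^2}I+\nu(3R+Q).
\end{equation}

The number $\varepsilon$ does not depend on $u$. To bound it, we apply \eqref{eq:key} at the deterministic point $\bar y:=\E[y]$. Jensen's inequality gives $\phi(\bar y)\le\E[\phi(y)]<\infty$, so that $\bar y\in\dom h$. It also gives $\|\bar y-z_0\|\le R$. Thus \eqref{eq:key} implies $\E\|x^+-\bar y\|^2\le R^2+2\lam\varepsilon$, and the triangle inequality gives
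\[
Q\le2R+\sqrt{2\lam\varepsilon}.
\]
Substituting this into the definition of $\varepsilon$ and using $\nu\sqrt{2\lam\varepsilon}\le\lam\nu^2+\varepsilon/2$, we obtain
\[
\varepsilon\le\frac{26\lam M^2}I+10\nu R+2\lam\nu^2\le\frac{26\lam M^2}I+102\lam\nu^2+\frac{R^2}{4\lam}.
\]
Finally, $102\nu^2=544\omega^2\tau^2/I$ and $26M^2+544\omega^2\tau^2\le K^2/2$. Hence $\varepsilon\le R^2/(4\lam)+\lam K^2/(2I)$, and \eqref{eq:key} yields \eqref{eq:phase}.
\end{proof}

Summing \eqref{eq:phase} over the phases gives the main result of this section.

\begin{theorem}\label{thm:multi}
Let $L,I\ge1$ be arbitrary and let $K=8M+33\,\omega\tau$. Then R-BV-CP with $\lam=(D/K)\sqrt{I/L}$ satisfies
\[
\E[\phi(y_L^a)]-\phi_*\le\frac{(8M+33\,\omega\tau)D}{\sqrt{LI}}.
\]
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:phase} with $z_0=x_{l-1}$ and $u=x_*$, conditionally on the first $l-1$ phases, and then take expectations:
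\[
\E[\phi(y_l)]-\phi_*+\frac{\E\|x_l-x_*\|^2}{2\lam}\le\frac{\E\|x_{l-1}-x_*\|^2}{2\lam}+\frac{\lam K^2}{2I}.
\]
By induction on $l$, all these terms are finite. Averaging over $l$ and using the convexity of $\phi$, we bound the error by $D^2/(2\lam L)+\lam K^2/(2I)=KD/\sqrt{LI}$.
\end{proof}

We point out three consequences. First, the window scheme (E1), with $\omega=3$ and $\tau=M$, has error ${\cal O}(MD/\sqrt{LI})$ for all $L$ and $I$. It needs no problem data other than $M$ and $D$, and its rule for building models does not depend on $L$. For comparison, when $|B|\ge2$ the bound of \cite{LMZ} reaches this order only up to a logarithm, and only for $L={\cal O}(M^2D^2/(\sigma_*^2(|B|-1)))$. Second, the rate stays optimal whenever $\omega\tau={\cal O}(M)$, so less noise permits richer models. Third, by (E2), even the full cutting-plane model yields a convergent method, with rate ${\cal O}(1/\sqrt L)$ for each fixed $I$.

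\section{Proof of Proposition~\ref{prop:basic}}\label{sec:proof}

The proof rests on the following recursion for the values $m_j$.

\begin{lemma}\label{lem:rec}
Let $\epsilon_j$ be as in \eqref{eq:eps}. Set $T_0m_0:=0$, $c_1:=1$, and $c_j:=j/(j-1)$ for $j\ge2$. Then, for $j=1,\ldots,I$,
\[
T_jm_j\ge T_{j-1}m_{j-1}+j\Big[\phi(z_j)-f(z_0)+\epsilon_j+\frac{\|z_j-z_0\|^2}{4\lam}\Big]-c_j\lam G_j^2.
\]
\end{lemma}

\begin{proof}
Write $b_j:=\|z_j-z_{j-1}\|$. The definition of $\hat\ell_j$ and \eqref{eq:lip} give
\begin{equation}\label{eq:low}
\hat\ell_j(z_j)\ge\phi(z_j)-f(z_0)+\epsilon_j-G_jb_j.
\end{equation}
For $j=1$ we have $m_1=\hat\ell_1(z_1)+b_1^2/(2\lam)$. The claim then follows from \eqref{eq:low} and $G_1b_1\le\lam G_1^2+b_1^2/(4\lam)$.

Let $j\ge2$. Since $(w^{j-1})^+\in\conv W_j$, we have $T_j\Gamma_j\ge T_{j-1}C_{w^{j-1}}+j\hat\ell_j$. By \eqref{eq:agg} and \eqref{eq:sc},
\[
T_jm_j\ge T_{j-1}C_{w^{j-1}}^\lam(z_j)+j\hat\ell_j^\lam(z_j)
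\ge T_{j-1}m_{j-1}+\frac{T_{j-1}b_j^2}{2\lam}+j\hat\ell_j(z_j)+\frac{j\|z_j-z_0\|^2}{2\lam}.
\]
It remains to use \eqref{eq:low} and
\[
jG_jb_j-\frac{T_{j-1}b_j^2}{2\lam}\le\frac{\lam j^2G_j^2}{2T_{j-1}}=c_j\lam G_j^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Sum the inequalities of Lemma~\ref{lem:rec}, divide by $T_I$, and take expectations. We have $\E[\epsilon_j]=0$, $\E[G_j^2]\le4M^2$, and $\sum_{j=1}^Ic_j=I+\sum_{k=1}^{I-1}1/k\le3I/2$. By the convexity of $\phi$,
\[
\E[m_I]\ge\E[\phi(z_I^a)]-f(z_0)+\frac{R^2}{4\lam}-\frac{6\lam M^2I}{T_I}.
\]
Since $6I/T_I\le12/I$, this proves \eqref{eq:basic}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the methods of \cite{LMZ} do not attain the rates above, and that the dependence on $\omega\tau$ in Theorem~\ref{thm:single} is sharp. In all examples, $n=1$, the initial point is $0$, and $h$ is the indicator function of $[0,D]$.

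We first recall why the order $MD/\sqrt N$ is optimal \cite{NY}, even if each of the $N$ samples may be queried many times. Let $F(u,\xi)=M\xi u$, where $\xi\in\{-1,1\}$ has mean $\pm\mu$ and $\mu=1/(4\sqrt N)$. The Kullback--Leibler divergence between the two laws of the sample is at most $2N\mu^2/(1-\mu)\le1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. The errors of any method under the two laws thus sum to at least $M\mu D/2$, and one of them is at least $MD/(16\sqrt N)$.

The remaining examples have the form
\begin{equation}\label{eq:inst}
F(u,\xi)=(b\xi-\gamma)u,\qquad\E[\xi]=0,\quad\E[\xi^2]\le1,\quad b,\gamma>0,\quad b^2+\gamma^2\le M^2.
\end{equation}
They satisfy (A1)--(A4) and \eqref{eq:tau} with $\tau=b$. Moreover, $x_*=D$, $\sigma_*\le MD$, and $\phi(u)-\phi_*=\gamma(D-u)$ on $[0,D]$. A maximum of one-cut models with weights in a set $W_j$ equals $Y_ju$ on $[0,D]$, where
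\[
Y_j:=b\max_{w\in W_j}\sum_{i=1}^jw_i\xi_i-\gamma.
\]
Hence $z_j$ is the projection of $z_0-\lam Y_j$ onto $[0,D]$. In particular, $z_j=0$ whenever $z_0=0$ and $Y_j\ge0$.

\begin{proposition}\label{prop:log}
For every $I\ge2$ there is an instance on which S-Max1C, with the weights of \cite{LMZ} and with any $\lam$ and $B$, satisfies
\[
\E[\phi(z_I^a)]-\phi_*\ge\frac{MD}{14}\sqrt{\frac{\log(I+1)}{I+1}}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:inst}, let $\xi$ be standard normal, $b=M/2$, and $\gamma=b\sqrt t$, with $t$ as in \eqref{eq:beta}. At iteration $j$, the piece started at iteration $1$ has weights $w_1=\beta^{j-1}$ and $w_i=(1-\beta)\beta^{j-i}$ for $i\ge2$. Since $(1-\beta)/(1+\beta)=t$,
\[
\|w\|^2=\beta^{2(j-1)}+t\,(1-\beta^{2(j-1)})\ge t.
\]
Therefore $\Pr(z_j=0)\ge\Pr(\xi\ge1)>0.15$ for every $j$. The error is then at least $0.15\gamma D\ge MD\sqrt t/14$.
\end{proof}

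By a \emph{warm-start scheme} we mean the following. Each phase uses the linearizations \eqref{eq:ell} and the same deterministic finite sets $W_j\subseteq\Delta_j$. Its last iterate is the next prox center $x_l$, and $y_l$ is a fixed convex combination of its iterates. The output $y_L^a$ is the mean of $y_1,\ldots,y_L$. The method M-Max1C of \cite{LMZ} is such a scheme, and its stepsize is proportional to $1/\sqrt L$.

\begin{proposition}\label{prop:warm}
Fix $I$ and a warm-start scheme for which $W_I$ contains two vectors $w\ne w'$. There is an instance such that, for any stepsizes $\lam_L\to0$,
\[
\lim_{L\to\infty}\big(\E[\phi(y_L^a)]-\phi_*\big)=\frac{MD\|w-w'\|}{12}>0.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:inst}, let $\xi$ be standard normal, $b=M/2$, and $\gamma=b\|w-w'\|/6$. The maximum of $\sum_iw_i\xi_i$ and $\sum_iw_i'\xi_i$ has mean $\|w-w'\|/\sqrt{2\pi}\ge\|w-w'\|/3$, so $\E[Y_I]\ge\gamma$. Also $|Y_j|\le\max_i|s_i|$, so $\E[Y_j^2]\le IM^2$.

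The variable $Y_I$ of phase $l$ is independent of $x_{l-1}\ge0$, and $x_l^2\le(x_{l-1}-\lam Y_I)^2$. Hence
\[
\E[x_l^2]\le\E[x_{l-1}^2]-2\lam\gamma\,\E[x_{l-1}]+\lam^2IM^2.
\]
Summing and using $x_0=0$ gives $\frac1L\sum_{l=1}^L\E[x_{l-1}]\le\lam IM^2/(2\gamma)$. The iterates of phase $l$ satisfy $0\le z_j\le x_{l-1}+\lam|Y_j|$. It follows that
\[
0\le\E[y_L^a]\le\lam_L\Big(\frac{IM^2}{2\gamma}+M\sqrt I\Big)\longrightarrow0,
\]
and so the error tends to $\gamma D$.
\end{proof}

The proposition applies to M-Max1C whenever $|B|\ge2$, because only its first piece gives positive weight to $\ell_1$. It also applies to the weight sets of (E1), for which one can take $\|w-w'\|\ge1/(3\sqrt I)$. A warm-start scheme with those sets stalls at an error of at least $MD/(36\sqrt I)$, whereas R-BV-CP with the same sets has error ${\cal O}(MD/\sqrt{LI})$.

\begin{proposition}\label{prop:omega}
Suppose that $12\le\omega\le I$, $0<\tau\le M/2$, and $\omega\tau\le M\sqrt I$. There is an instance on which BV-CP, with the maximal scheme {\rm(E2)} and any $\lam$, satisfies
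\[
\E[\phi(z_I^a)]-\phi_*\ge\frac{\omega\tau D}{100\sqrt I}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:inst}, let $b=\tau$, $\gamma=\omega\tau/(12\sqrt I)$, and $\xi=\sqrt I(Z-1/I)$, where $Z$ is a Bernoulli variable with mean $1/I$. Centering has no effect, since $F(0,\xi)=0$. There are at least $(I-1)/4\ge I/5$ integers in $(I/4,I/2]$. With probability at least $1-e^{-1/5}>0.18$, one of them, say $i$, has $Z_i=1$.

On this event, fix $j>I/2$ and put $\alpha=\omega/(6I)$. Let $w\in\Delta_j$ be $1-\alpha$ times the linear weights plus $\alpha e_i$. By \eqref{eq:Ve} we have $V(e_i)\le4I+6$, so convexity gives
\[
V(w)\le1+\alpha(4I+5)\le1+5\omega/6\le\omega.
\]
Thus $w\in W_j$, and
\[
Y_j\ge\tau\Big(\alpha\sqrt I-\frac1{\sqrt I}\Big)-\gamma=\frac\tau{\sqrt I}\Big(\frac\omega{12}-1\Big)\ge0.
\]
Hence $z_j=0$ for all $j>I/2$. These iterates carry at least $2/3$ of the weight in $z_I^a$. The error is therefore at least $0.12\gamma D$, as claimed.
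\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have shown that multi-cut SA methods attain the optimal order for \eqref{eq:prob}, in one phase or in any number of phases. The bounds contain no logarithm and depend neither on the number of cuts nor on the variance of the function values. For BV-CP, the cost of a richer model is measured by the variation $\omega$ of its weights. In the range of Proposition~\ref{prop:omega}, the worst-case single-phase error of the maximal scheme has exact order $(M+\omega\tau)D/\sqrt I$.

Some questions remain. First, one-cut methods already attain the optimal worst-case order, and we do not prove that additional cuts accelerate convergence on particular problem classes. A computational comparison would also be useful. Second, we do not know whether the term $\omega\tau$ in Theorem~\ref{thm:multi} is sharp when $L$ is large. Third, resampling stores the $I$ iterates of a phase, and it would be of interest to remove the bias of the same models with less memory.

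\begin{thebibliography}{99}
\bibitem{ACJJS} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. \emph{Advances in Neural Information Processing Systems}, 34, 2021.
\bibitem{AD} H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 29:2257--2290, 2019.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem{Doob} J. L. Doob. \emph{Stochastic Processes}. Wiley, 1953.
\bibitem{HS} J. L. Higle and S. Sen. Stochastic decomposition: an algorithm for two-stage linear programs with recourse. \emph{Math. Oper. Res.}, 16:650--669, 1991.
\bibitem{Kiw} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.}, 27:320--341, 1983.
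\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{LGM} J. Liang, V. Guigues, and R. D. C. Monteiro. A single cut proximal bundle method for stochastic convex composite optimization. \emph{Math. Program.}, 208:173--208, 2024.
\bibitem{LMZ} J. Liang, R. D. C. Monteiro, and H. Zhang. Multi-cut stochastic approximation methods for solving stochastic convex composite optimization. arXiv:2505.17463, 2025; revision of October 2026.
\bibitem{MMW} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.}, 24:47--56, 1999.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19:1574--1609, 2009.
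\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.
\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.
\bibitem{vH} H. van Hasselt. Double Q-learning. \emph{Advances in Neural Information Processing Systems}, 23, 2010.
\bibitem{Xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 11:2543--2596, 2010.
\end{thebibliography}

\appendix
\section{Technical Results}\label{app}

\begin{lemma}\label{lem:incr}
For all $u,v\in\dom h$,
\[
\E\big[(F(v,\xi)-F(u,\xi)-f(v)+f(u))^2\big]\le\tau^2\|v-u\|^2.
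\]
\end{lemma}

\begin{proof}
Let $u_r:=u+r(v-u)$. For almost every $\xi$, the function $r\mapsto F(u_r,\xi)$ is convex on $[0,1]$ and has the subgradient $\inner{s(u_r,\xi)}{v-u}$ at every $r$, including the endpoints. It is therefore Lipschitz, and this subgradient is its derivative almost everywhere. The same holds for $f$ and $f'$. Hence
\[
F(v,\xi)-F(u,\xi)-f(v)+f(u)=\int_0^1\inner{s(u_r,\xi)-f'(u_r)}{v-u}\,dr.
\]
The claim follows from the Cauchy--Schwarz inequality, Fubini's theorem, and \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:doob}
Let $X_1,\ldots,X_I$ be square integrable martingale differences in a Euclidean space. Let $w$ be a random vector in $\Delta_I$ with $V(w)\le\omega$, which may depend on them in any way. Then
\[
\E\Big\|\sum_{i=1}^Iw_iX_i\Big\|^2\le\frac{4\omega^2}{T_I^2}\sum_{i=1}^Ii^2\,\E\|X_i\|^2.
\]
If $\E\|X_i\|^2\le c^2$ for all $i$, the right-hand side is at most $16\omega^2c^2/(3I)$.
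\end{lemma}

\begin{proof}
Let $N_k:=\sum_{i\le k}iX_i$, and let $\rho$ be as in \eqref{eq:V}. Since $\rho_{I+1}=1$, summation by parts gives
\[
T_I\sum_{i=1}^Iw_iX_i=\sum_{i=1}^I\rho_i\,iX_i=N_I+\sum_{k=1}^I(\rho_k-\rho_{k+1})N_k.
\]
For every realization, the norm of this vector is at most $\omega\max_k\|N_k\|$. Doob's $L^2$ inequality \cite{Doob}, applied to the nonnegative submartingale $\|N_k\|$, gives
\[
\E\max_k\|N_k\|^2\le4\E\|N_I\|^2=4\sum_{i=1}^Ii^2\,\E\|X_i\|^2.
\]
This proves the first claim. The second follows from
\[
\frac1{T_I^2}\sum_{i=1}^Ii^2=\frac{2(2I+1)}{3I(I+1)}\le\frac4{3I}.\qedhere
\]
\end{proof}

\end{document}
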